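# Error Amplification in Cost-Aware Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much error the cost-aware Pitfall-Adapted Nomination (PAN) algorithm can tolerate. Liu, You and Qin (2026) showed that PAN attains the optimal posterior error exponent Γ\* when it uses the correct cost functions and finds the most confusing alternative exactly. We allow these inputs to be wrong by a combined factor α > 1. For every K ≥ 21 and α > 1, we construct a K-armed Gaussian instance with exponentially many pitfalls, and a deterministic, rarely changing price sequence in $[1,\alpha]^K$, for which the lower limit of PAN's exponent is almost surely at most $\alpha^{-2^{K-19}}\Gamma^*$. Conversely, under compactness, continuity and consistency assumptions, the lower limit of its information rate is always at least $\alpha^{-A}\Gamma^*$, where $A=2^K+2\log_2^+(K/\log\alpha)+6$. The relative error that PAN tolerates in the worst case is therefore of order $2^{-K}$. Adding a fixed share of uniform exploration reduces the dependence of A on K from exponential to at most doubly logarithmic. All results are asymptotic in the budget.

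## 1 Introduction

An experimenter rarely knows the price of a measurement exactly, and prices seldom stay fixed. In a structured problem, the most confusing alternative may also be computable only approximately. For a static design these errors are mild: optimizing it with costs that are wrong by a factor α loses at most a factor α in information per unit cost. This paper asks whether an adaptive rule that never computes a design is equally stable.

The rule we consider builds on the posterior error criterion of Russo (2020), the information-directed selection (IDS) of You et al. (2023), and the PAN framework of Qin and You (2025). Liu, You and Qin (2026), henceforth LYQ, extend PAN to structured bandits with heterogeneous costs and prove its asymptotic optimality. Wang and You (2026) use the same selection rule for multi-fidelity and dueling problems.

LYQ's proof rests on two features of the limiting dynamics. The information value never decreases, and it has at most one stationary value for each face of the simplex. This argument is qualitative, and the simplex has $2^K-1$ faces. We show that this number is the true order of the algorithm's worst-case sensitivity.

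**Contributions.** First, we prove a lower bound on the loss (Theorem 1). Prices confined to $[1,\alpha]$ can lead PAN through exponentially many stages, each costing almost a factor α. With 32 arms and prices that vary by one percent, the exponent can fall below $10^{-35}\Gamma^*$ infinitely often. The prices do not depend on the data and can change arbitrarily rarely. Approximate detection has the same effect. The construction uses an ordered variant of snake-in-the-box codes (Kautz 1958, Abbott and Katchalski 1988), and is in the spirit of Klee and Minty (1972). Anagnostides et al. (2026) use ordinary snakes to slow down fictitious play in potential games. In our setting the objective is concave, and the dynamics is driven away from its unique maximizer.

Second, we prove a guarantee of matching order in K (Theorem 2). For inexact subgradient methods, classical bounds control the best iterates (Nedić and Bertsekas 2010). Bolte et al. (2024) control all late iterates for semialgebraic objectives, with constants that depend on the objective. Our guarantee covers all late iterates and depends only on K and α. At α = 1 it recovers LYQ's value convergence without a convex decomposition of the alternative set or differentiability. We use LYQ's relative-entropy potential, taking earlier iterates as comparators as in Shamir and Zhang (2013). The new step assigns distinct sets of arms to the stages of a descent. For comparison, in the related Euclidean problem where the error comes from a constant stepsize, the sharp last-iterate bound is polynomial in the dimension (Beretta et al. 2026).

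Third, we give a repair (Theorem 3). A one-line change, which gives every arm a fixed share of the samples, removes the exponential amplification.

## 2 Problem Formulation

There are K ≥ 2 arms and an unknown instance θ ∈ Θ. A pull of arm i returns a sample from $P_{\theta,i}$ and costs $C_i(\theta)$. Let Alt(θ) be the set of instances whose answer differs from that of θ, and write $\mathrm{KL}_i(\theta',\vartheta)=\mathrm{KL}(P_{\theta',i}\|P_{\vartheta,i})$.

**Assumption 1.** The set Θ is compact, each $\mathrm{KL}_i$ is finite and continuous on Θ², and each $C_i$ is continuous with values in $[c_{\min},c_{\max}]\subset(0,\infty)$.

For $z\in\mathbb R^K_{\ge0}$, define
$$V(z)=\inf_{\vartheta\in\mathrm{Alt}(\theta)}\sum_i z_i\frac{\mathrm{KL}_i(\theta,\vartheta)}{C_i(\theta)},\qquad \Gamma^*=\max_{w\in\Delta_K}V(w),$$
where $\Delta_K$ is the simplex.

**Assumption 2.** The set Alt(θ) is nonempty, the answer is constant near θ, and Γ\* > 0. The estimates satisfy $\theta_n\to\theta$ almost surely whenever every arm is pulled infinitely often.

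The function V is concave, nondecreasing, Lipschitz and homogeneous of degree one. It is positive in the interior of $\Delta_K$, because $V(w)\ge\Gamma^*\min_i w_i$.

Let $N_{n,i}$ be the number of pulls of arm i in the first n rounds. The budget spent is $B_n=\sum_iN_{n,i}C_i(\theta)$, and the *cost allocation* is $w_{n,i}=N_{n,i}C_i(\theta)/B_n$. We write ∘ for the coordinatewise product and $\log_2^+=\max\{\log_2,0\}$.

**Posterior error exponent.** We measure performance by the information rate $V(w_n)$. Consider LYQ's one-parameter exponential-family model, with a prior density bounded away from zero and infinity. Suppose that Θ is the closure of its interior and that Alt(θ) is open in Θ. By LYQ's Proposition 3, which extends Russo (2020, Proposition 5), the posterior $\Pi_n$ then satisfies, under any sampling rule,
$$-\frac1{B_n}\log\Pi_n(\mathrm{Alt}(\theta))-V(w_n)\to0\quad\text{a.s.}\tag{1}$$
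In that model, our statements about $V(w_n)$ are thus statements about the posterior error exponent.

## 3 The Algorithm with Inexact Inputs

### 3.1 Inexact Runs

We keep LYQ's forced exploration. Round n is *forced* if ⌊n/K⌋ is a perfect square, and then $I_{n+1}=1+(n\bmod K)$. Every arm is therefore pulled infinitely often, while the sum of 1/(n+1) over forced rounds is finite. On other rounds, $I_{n+1}$ is drawn with probabilities
$$q_{n,i}\ \propto\ N_{n,i}\,\kappa_{n,i}/\hat C_{n,i},\tag{2}$$
or uniformly if all these weights vanish. The divergences $\kappa_n$ and prices $\hat C_n$ may depend on the history.

A run is **α-inexact** if there are constants $\alpha_D,\alpha_P\ge1$ with $\alpha_D\alpha_P=\alpha$ such that, almost surely, the following hold on all sufficiently late non-forced rounds.

**Detection.** Some $\vartheta_n\in\mathrm{cl}\,\mathrm{Alt}(\theta_n)$ has $\kappa_{n,i}\ge \mathrm{KL}_i(\theta_n,\vartheta_n)$ for all i, and
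$$\langle N_n,\kappa_n\rangle\le\alpha_D\inf_{\vartheta\in\mathrm{Alt}(\theta_n)}\sum_iN_{n,i}\mathrm{KL}_i(\theta_n,\vartheta).\tag{D}$$

**Prices.** For all i,
$$C_i(\theta_n)\le\hat C_{n,i}\le\alpha_PC_i(\theta_n).\tag{P}$$

An *$\alpha_D$-approximate detection rule* returns a point $\vartheta_n$ for which $\kappa_{n,i}=\mathrm{KL}_i(\theta_n,\vartheta_n)$ satisfies (D). LYQ's algorithm has $\alpha_D=\alpha_P=1$.

### 3.2 Main Results

**Theorem 1 (Exponential amplification).** Let K ≥ 21 and α > 1. There is an instance with K independent unit-variance Gaussian arms, unit costs and $O(2^K)$ pitfalls, satisfying Assumptions 1–2 and all of LYQ's assumptions, with the following property. For any fixed tie-breaking rule, there is a deterministic sequence $\hat C_n\in[1,\alpha]^K$ such that PAN with these prices and exact detection satisfies
$$\liminf_{n\to\infty}-\frac1{B_n}\log\Pi_n(\mathrm{Alt}(\theta))=\liminf_{n\to\infty}V(w_n)\le\alpha^{-2^{K-19}}\,\Gamma^*\quad\text{a.s.}\tag{3}$$
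Given any nondecreasing unbounded f ≥ 0, the prices can be chosen to change at most f(n) times by round n. On the same instance, (3) also holds with exact prices and a suitable α-approximate detection rule.

**Theorem 2 (Matching guarantee).** Under Assumptions 1–2, every α-inexact run satisfies $\limsup_nV(w_n)\ge\Gamma^*/\alpha$ almost surely. If α > 1, then also
$$\liminf_{n\to\infty}V(w_n)\ge\alpha^{-\left(2^K+2\log_2^+(K/\log\alpha)+6\right)}\,\Gamma^*\quad\text{a.s.}$$
If α = 1, then $V(w_n)\to\Gamma^*$ almost surely.

Define the worst-case efficiency as the best almost sure lower bound on $\liminf V(w_n)/\Gamma^*$ that is valid for all K-armed instances and all α-inexact runs. For K ≥ 21 and $\log\alpha\ge\exp(-2^K)$, the two theorems show that it equals $\alpha^{-\Theta(2^K)}$. As K → ∞ with $\alpha=\alpha_K$, it tends to one if and only if $2^K\log\alpha_K\to0$. It tends to zero if and only if $2^K\log\alpha_K\to\infty$.

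**Remark 1.** The price errors must vary over time. If $\hat C_{n,i}=\lambda_iC_i(\theta_n)$ for constants $\lambda_i\in[1,\alpha]$ and detection is exact, then the run is exact for the costs $\lambda_iC_i$. Theorem 2 applied to those costs gives $\liminf V(w_n)\ge\Gamma^*/\alpha$.

**Remark 2.** The prices in Theorem 1 can also be read as the amounts actually charged, so that PAN always uses the correct current price. The budget then lies in [n, αn], and the upper bound in (3) still applies to the posterior exponent. A static allocation achieves at least Γ\*/α under the same prices.

**Theorem 3 (Repair).** Let Assumptions 1–2 hold and fix π > 0. Suppose that the inputs satisfy (D) and (P), and replace $\kappa_{n,i}$ in (2) by
$$\kappa_{n,i}+\frac{\pi\langle N_n,\kappa_n\rangle}{KN_{n,i}}.$$
Put $\bar\alpha=(1+\pi)\alpha$ and $H=1+\log\big(\bar\alpha Kc_{\max}^2/(\pi c_{\min}^2)\big)$. Then
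$$\liminf_{n\to\infty}V(w_n)\ge\bar\alpha^{-\left(7+\log_2^+(H/\log^2\bar\alpha)\right)}\,\Gamma^*\quad\text{a.s.}$$

For α ∈ (1,2] and π = α − 1, the loss is at most α raised to a power of order $\log\log(3Kc_{\max}/c_{\min})+\log(2/(\alpha-1))$.

## 4 Dynamics of the Cost Allocations

### 4.1 A Comparison Inequality

For n ≥ K, interpolate the spending vectors $B_nw_n$ linearly, and parametrize the resulting curve Z(t) by $t=\log\|Z\|_1$. Set
$$w(t)=e^{-t}Z(t),\qquad h_i(t)=-\log w_i(t),\qquad L(t)=\log\frac{\Gamma^*}{V(w(t))}.$$
We call $h_i\ge0$ the *depth* of arm i. Since V(Z(t)) is nondecreasing,
$$L(t')-L(t)\le t'-t\qquad(t\le t').\tag{4}$$
The next two lemmas concern α-inexact runs under Assumptions 1–2.

**Lemma 1.** Fix α′ > α and v > 0. Almost surely, for every δ > 0 there is $t_\delta$ such that
$$\langle u,h(t)-h(t')\rangle\ge\int_t^{t'}\left(\frac{V(u)}{\alpha'\max\{V(w(r)),v\}}-1\right)dr-\delta$$
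for all $t'\ge t\ge t_\delta$ and all $u\in\Delta_K$ with V(u) ≥ v.

The inequality is uniform in u, so u may be a point of the trajectory itself. This constrains every long descent.

**Lemma 2 (Structure of a descent).** Fix ε > log α and an integer M ≥ 4. Almost surely, the following hold.

(a) L(t) < ε at arbitrarily large times.

(b) If L(t) ≥ (M+1)ε at arbitrarily large times, then there are arbitrarily late times $t_0<\dots<t_M$ for which $u^k=w(t_k)$, $h^k=h(t_k)$ and $T_k=t_M-t_k$ satisfy
$$\langle u^l,h^k-h^{k'}\rangle\ge(k-l-1)\,\varepsilon\,(T_k-T_{k'})-\tfrac18\qquad(l<k\le k'\le M),\tag{5}$$
$$T_{M-j}\ge2^{j-3}\varepsilon\qquad(2\le j\le M).\tag{6}$$

### 4.2 Continuous-Time Dynamics on Profile Instances

A finite set $G\subset\mathbb R^K_{>0}$ of *scores* defines a *profile instance* as follows. Arm i has law $\mathcal N(\vartheta_i,1)$ and unit cost. The parameter set is $\Theta=[-1,R]^K$ with $R>\max_{g,i}\sqrt{2\alpha g_i}$. The prior is uniform, the estimates are empirical means clipped to Θ, and the true instance is θ = 0. The query is whether some g ∈ G has $\vartheta_i>\sqrt{2g_i}$ for every i.

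Both answer regions are finite unions of boxes, and θ is at positive distance from Alt(θ). Assumptions 1–2, LYQ's assumptions and (1) all hold. Each score is one pitfall, and
$$V(z)=\min_{g\in G}\langle z,g\rangle .$$
We call ⟨z,g⟩ the *value* of g at z. The minimizers form the *active* set G(z).

For a piecewise constant control $b:[1,S]\to[1,\alpha]^K$ with finitely many pieces, consider the differential inclusion
$$\dot z(s)\in\left\{\frac{z\circ b(s)\circ g}{\langle z,b(s)\circ g\rangle}:g\in\operatorname{conv}G(z)\right\},\qquad z(1)=w^0\in\operatorname{int}\Delta_K.\tag{7}$$

**Lemma 3.** The inclusion (7) has exactly one solution. Let $n_r$ be deterministic positive integers with $n_{r+1}>Sn_r$. Suppose that PAN uses exact detection and the prices $\hat C_{n,i}=\alpha/b_i(n/n_r)$ for $n_r\le n\le Sn_r$. Then, almost surely on the event $w_{n_r}\to w^0$, we have $w_{\lfloor Sn_r\rfloor}\to z(S)/S$.

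## 5 Robustness Analysis

Suppose the current allocation is much worse than an earlier one. By Lemma 1, the arms used by the earlier allocation must on average be regaining weight. An arm of large depth can do so for a long time without affecting V, however, and in that time small price errors can push another arm down. To repeat this step, every sufficiently old stage must use an arm that is now deep. The following object records this requirement.

For words $\sigma,\sigma'\in\{0,1,\ast\}^d$, write σ ≻ σ′ if σ(i) = 1 and σ′(i) = 0 for some i. The words are *compatible* if neither σ ≻ σ′ nor σ′ ≻ σ. The symbols 1, 0 and ∗ will mark shallow arms, deep arms and arms in transit.

**Definition 1.** A *staircase of height m* is a sequence of words $\sigma_0,\dots,\sigma_J$ with integer stages $0=k_0<k_1\le\dots\le k_J=m$ such that consecutive words are compatible, and $\sigma_j\succ\sigma_l$ whenever $k_l\ge k_j+2$.

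**Proposition 1.** For d ≥ 17, there is a staircase in $\{0,1,\ast\}^d$ of height $2^{d-16}-1$ with $O(2^d)$ words.

**Proposition 2.** Let 1 < γ < α, and take a staircase $\sigma_0,\dots,\sigma_J$ of height m in $\{0,1,\ast\}^d$. There is a profile instance with K = d+2 arms and at most J+K scores such that Γ\* = 1 and the maximizer $w^0$ is unique and interior. Moreover, for some S and some control b, the solution of (7) satisfies $V(z(S)/S)\le\gamma^{1-m}$.

Appendix A proves Lemmas 1–3. Appendix B proves Theorem 2 by counting sets of arms, and Theorem 3 by bounding depths. Appendix C proves the two propositions. It then obtains Theorem 1 by repeating the control of Proposition 2 at widely separated times.

## 6 Conclusion

PAN's optimality extends to inexact inputs, but the worst-case loss is the error factor raised to a power of order $2^K$. A fixed share of uniform exploration removes this amplification.

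The lower bound has limits. Its instance depends on α and has exponentially many pitfalls, and we have not optimized the constant $2^{-19}$. It concerns the lower limit of the exponent, and by (6) a long descent requires an enormous budget. We leave open whether exponential amplification occurs with polynomially many pitfalls, for example in linear best-arm identification.

# Appendix

## A Proofs of Lemmas 1–3

### A.1 Proof of Lemma 1

**Step 1: One-step drift.** Put $s_{n,i}=\alpha_P\kappa_{n,i}/\hat C_{n,i}$. Forced exploration gives $\theta_n\to\theta$, so $\mathrm{Alt}(\theta_n)=\mathrm{Alt}(\theta)$ for large n. By (D), (P) and uniform continuity, on non-forced rounds
$$\langle u,s_n\rangle\ge V(u)-o(1),\qquad\langle w_n,s_n\rangle\le\alpha V(w_n)+o(1),$$
uniformly in $u\in\Delta_K$. In particular $s_n\ne0$ for large n.

Let $q_n$ be the conditional law of $I_{n+1}$ on every round. Set $a_n=\sum_iq_{n,i}C_i(\theta)/B_n$ on non-forced rounds and $a_n=0$ on forced rounds. On late non-forced rounds,
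$$\frac{q_{n,i}}{N_{n,i}}=\frac{s_{n,i}}{\langle N_n,s_n\rangle}=a_n\frac{s_{n,i}}{\langle w_n,s_n\rangle}.$$
Write $\varphi(w)=1/\max\{V(w),v\}$. For all large n, simultaneously for all u with V(u) ≥ v, we obtain
$$\sum_iu_i\frac{q_{n,i}}{N_{n,i}}\ge\frac{V(u)}{\alpha'}\,\varphi(w_n)\,a_n.\tag{8}$$

**Step 2: Convergent errors.** The series
$$\sum_{n\ge K}\Big(\log\frac{N_{n+1,i}}{N_{n,i}}-\frac{q_{n,i}}{N_{n,i}}\Big),\qquad\sum_{n\ge K}\varphi(w_n)\Big(\log\frac{B_{n+1}}{B_n}-a_n\Big)$$
converge almost surely.

For the first, $\sum_n\mathbb 1\{I_{n+1}=i\}/N_{n,i}^2\le\sum_kk^{-2}$. Hence the martingale with increments $(\mathbb 1\{I_{n+1}=i\}-q_{n,i})/N_{n,i}$ is bounded in $L^2$. The same sum bounds the total error in replacing log(1+1/N) by 1/N.

For the second, a non-forced term is a martingale difference of size O(1/n) plus $O(n^{-2})$. The forced terms are O(1/n) and so are absolutely summable.

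**Step 3: Summation.** Summing (8) gives, as n → ∞ and uniformly in n′ ≥ n and u,
$$\langle u,\log N_{n'}-\log N_n\rangle\ge\frac{V(u)}{\alpha'}\sum_{r=n}^{n'-1}\varphi(w_r)\log\frac{B_{r+1}}{B_r}-o(1).$$
Since φ is Lipschitz, each summand is within $O(r^{-2})$ of the integral of φ(w(·)) over $[\log B_r,\log B_{r+1}]$. Subtracting $\log(B_{n'}/B_n)$ proves the lemma at the interpolation nodes. Between consecutive nodes, h and t change by o(1), because every $N_{n,i}\to\infty$. □

### A.2 Proof of Lemma 2

(a) Apply Lemma 1 with $\alpha<\alpha'<e^\varepsilon$, $v=\Gamma^*e^{-\varepsilon}$ and a maximizer u of V. If L ≥ ε from some time on, the integrand eventually equals $e^\varepsilon/\alpha'-1>0$. Then ⟨u,h(t′)⟩ → −∞, which contradicts h ≥ 0.

(b) Apply Lemma 1 with $\alpha'=e^\varepsilon$, $v=\Gamma^*e^{-(M+1)\varepsilon}$ and δ = min{1/8, ε²/2}. By (a), there is an arbitrarily late time after $t_\delta$ at which L < ε. Let $t_M$ be the first later time at which L = (M+1)ε. For k < M, let $t_k$ be the last time before $t_M$ at which L = (k+1)ε. Then
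$$(k+1)\varepsilon\le L\le(M+1)\varepsilon\quad\text{on }[t_k,t_M].$$
For $u=u^l$, the integrand in Lemma 1 on $[t_0,t_M]$ is
$$e^{L(r)-(l+2)\varepsilon}-1\ge L(r)-(l+2)\varepsilon.$$
Integrating over $[t_k,t_{k'}]$ gives (5).

Next integrate over $[t_l,t_M]$. Since $\langle u^l,h^l-h^M\rangle=-\mathrm{KL}(u^l\|u^M)\le0$, we get
$$0\ge\varepsilon\Big(\sum_{k>l}T_k-T_l\Big)-\delta.$$
With $R_l=\sum_{k\ge l}T_k$, this implies $T_l\ge R_{l+1}-\varepsilon/2$. Therefore $R_l-\varepsilon/2\ge2(R_{l+1}-\varepsilon/2)$. By (4), $R_{M-1}=T_{M-1}\ge\varepsilon$. It follows that $T_{M-j}\ge R_{M-j+1}-\varepsilon/2\ge2^{j-3}\varepsilon$. □

### A.3 Proof of Lemma 3

**Existence.** On each interval where b is constant, the right side of (7) is the convex hull of the vectors $z\circ b\circ g/\langle z,b\circ g\rangle$ with g ∈ G(z). It is bounded and upper hemicontinuous, with nonempty compact convex values. Solutions therefore exist (Aubin and Cellina 1984, Chapter 2.1). Their coordinates increase, and $\|z(s)\|_1=s$.

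**Uniqueness.** It suffices to treat constant b. After a time change, a solution satisfies $dz/d\tau=z\circ b\circ g$ with g ∈ conv G(z). Substituting $z_i=b_i\zeta_i^2/4$ gives $d\zeta_i/d\tau=b_ig_i\zeta_i/2$. For two solutions,
$$\frac12\frac{d}{d\tau}\|\zeta-\zeta'\|_2^2=\sum_i\frac{b_i(g_i+g_i')}4(\zeta_i-\zeta_i')^2+\langle g-g',z-z'\rangle .$$
The last term is nonpositive, because g minimizes the value at z and g′ minimizes it at z′. Grönwall's inequality gives uniqueness in the time τ. The identity $\|z\|_1=s$ then determines the original parametrization.

**Convergence.** We use the standard compactness argument (cf. Benaïm et al. 2005). The interpolated paths $s\mapsto N_{sn_r}/n_r$ are 1-Lipschitz in $\ell_1$. Let $\tilde z$ be a uniform subsequential limit, so that $\tilde z(1)=w^0$. Take a point s at which $\tilde z$ is differentiable and b does not jump.

For small η > 0 and large r, consider the non-forced rounds in $[sn_r,(s+\eta)n_r]$. On these rounds $N_n/n_r$ is within O(η)+o(1) of $\tilde z(s)$. The estimated divergences $(\sqrt{2g_i}-\theta_{n,i})^2/2$ are within o(1) of $g_i$. Hence the detected score lies in $G(\tilde z(s))$, and $q_n$ is within O(η)+o(1) of the right side of (7) at $\tilde z(s)$.

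Forced rounds and martingale noise contribute $o(n_r)$ to the counts almost surely. Letting r → ∞ and then η → 0, convexity of the right side shows that $\tilde z$ solves (7). Uniqueness identifies $\tilde z$ with z. □

## B Proofs of Theorems 2 and 3

### B.1 Proof of Theorem 2

The bound on the upper limit follows from Lemma 2(a), since V changes by o(1) between interpolation nodes.

For the lower limit, fix ε > log α and put
$$j=\lceil3+2\log_2^+(K/\varepsilon)\rceil,\qquad r=2^K+1,\qquad M=r+j.$$
Suppose that L ≥ (M+1)ε at arbitrarily large times, and take the points of Lemma 2(b). By (6), $\varepsilon T_r\ge K^2$. For 0 ≤ k < r, let
$$S_k=\{i:\ h_i^{k'}>2Kh_i^k\text{ for some }k'\text{ with }k<k'\le M\}.$$
These are the arms that later become much deeper. We claim that the sets $S_k$ are distinct.

Fix l < k < r and put $X=\langle u^l,h^k\rangle$. Since r − l − 1 ≥ 1, two applications of (5) give
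$$X\ge\langle u^l,h^r\rangle-\tfrac18\ge\langle u^l,h^M\rangle+\varepsilon T_r-\tfrac14\ge K^2-\tfrac14>\frac{2K^2}e.$$
Choose i with $u_i^lh_i^k\ge X/K$. Because $u_i^lh_i^l=u_i^l\log(1/u^l_i)\le1/e$, we have $h_i^k>2Kh_i^l$. Thus $i\in S_l$.

If i also belonged to $S_k$, some k′ > k would satisfy
$$\langle u^l,h^{k'}\rangle>2Ku_i^lh_i^k\ge2X>X+\tfrac18,$$
contrary to (5). Hence $i\in S_l\setminus S_k$, which proves the claim.

We have found $2^K+1$ distinct subsets of a K-element set, which is impossible. So, almost surely, for all large t,
$$L(t)<(M+1)\varepsilon\le\big(2^K+6+2\log_2^+(K/\varepsilon)\big)\varepsilon .$$
Let ε decrease to log α along a sequence. When α = 1, the right side tends to zero. □

### B.2 Proof of Theorem 3

The modification increases every $\kappa_{n,i}$ and multiplies $\langle N_n,\kappa_n\rangle$ by 1+π. The modified run is therefore $\bar\alpha$-inexact.

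On late non-forced rounds, (P) gives $q_{n,i}\ge\pi c_{\min}/(\bar\alpha Kc_{\max})$. By the martingale strong law,
$$\liminf_nw_{n,i}\ge\frac{\pi c_{\min}^2}{\bar\alpha Kc_{\max}^2}=e^{1-H}.$$
Thus all depths are eventually at most H − 1/2.

Fix $\varepsilon>\log\bar\alpha$ and put $M=6+\lfloor\log_2^+(H/\varepsilon^2)\rfloor$. If L ≥ (M+1)ε at arbitrarily large times, then (5) and (6) give
$$H<2^{M-5}\varepsilon^2\le\varepsilon T_2\le\langle u^0,h^2-h^M\rangle+\tfrac18<H,$$
a contradiction. Hence eventually $L<(7+\log_2^+(H/\varepsilon^2))\varepsilon$. Let ε decrease to $\log\bar\alpha$. □

## C Proof of Theorem 1

### C.1 Proof of Proposition 1

We count down in binary, and implement each decrement so that its intermediate words respect the order ≻.

**The words.** Let n = d − 16. Four coordinates form the *lane*. The others are *cells*, numbered 1, …, n+12 and written from left to right. Cells 13, …, n+12 hold an n-bit counter, least significant bit first.

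For $0\le x<2^n$, the *rest word* $O_x$ has ∗ throughout the lane, 01 in cells 1–2, ∗ in cells 3–12, and x in the counter. We assign it *position* 1.

Define head patterns of length 2q+2 by
$$H_1=(01)(\ast\ast),\qquad H_q=(10)^{q-2}(\ast\ast)(01)(\ast\ast)\quad(q\ge2).$$

For x ≥ 1, the *carry* of x is the lowest counter cell i that holds a 1. Put $p=p(i)=\lfloor(i-7)/2\rfloor$. Then p ≥ 3, and $H_{p+1}$ has length at most i − 3.

The *working words* of x have a 1 in lane coordinate i mod 4 and 0 in the other lane coordinates. They copy x in the cells above i. In cells 1, …, i they consist of a head, then a repeated fill symbol, then three final symbols. They are listed in the following order, and a word with head $H_q$ has position q.

| Type | Head | Fill | Cells i−2, i−1, i |
|---|---|---|---|
| forward, q = 1, …, p | $H_q$ | 0 | 0 0 1 |
| turning | $H_p$ | 0 | 0 ∗ 1 |
| turning | $H_p$ | 0 | 0 1 ∗ |
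| turning | $H_p$ | ∗ | ∗ 1 0 |
| backward, q = p, …, 1 | $H_q$ | 1 | 1 1 0 |

Group x consists of $O_x$ followed by the working words of x, and group 0 is $O_0$ alone. List the groups in decreasing order of x, and give group x the stage $2^n-1-x$. Keep only the last word of the first group. The height is $2^n-1$. A group with carry i has O(i) words and there are $2^{n+12-i}$ such groups, so the total is $O(2^n)$.

**Compatibility.** Two words with heads $H_q$ and $H_{q+1}$ that agree in fill and final symbols differ only where one of them has ∗. The transitions into, between and out of the turning words are compatible by inspection of the table. The first forward word has counter x and the last backward word has counter x − 1. They are therefore compatible with $O_x$ and $O_{x-1}$, respectively.

**Order.** Write σ ⊥ τ if both σ ≻ τ and τ ≻ σ. Working words in different lanes satisfy ⊥. So do words with positions q and q′ ≥ q+2, since their q-th pairs of cells are 01 and 10.

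*Claim.* Let σ and τ be working words with carries i < j. If τ is not backward, then σ ≻ τ. If τ is not forward, then τ ≻ σ.

To see this, we may assume that σ ⊥ τ fails. The lanes then agree, so j ≥ i+4 and p(j) ≥ p(i)+2. Also, the position of τ is at most p(i)+1. Hence τ is not a turning word, and its cells i−2, i−1, i all carry its fill symbol. That symbol is 0 if τ is forward and 1 if τ is backward. The word σ has both a 1 and a 0 in these three cells, which proves the claim.

Now take σ in group x and σ′ in group x′ ≤ x − 2. We must show that σ ≻ σ′.

Suppose first that one of them is a rest word. If the other has position at least 3, then σ ⊥ σ′. Otherwise both counters are free of ∗. The counter of σ is at least x − 1 and that of σ′ is at most x′, so their highest differing bit gives σ ≻ σ′.

Suppose next that both are working words, with carries i and j respectively. Let t be the highest cell in which x and x′ differ. There x has 1 and x′ has 0, so t ≥ i and t ≠ j. Three cases remain.

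- If t > max{i,j}, both words copy cell t, and σ ≻ σ′.
- If t = i > j, then σ′ has 0 in cell i. A forward σ has 1 there, and the claim covers every other σ.
- If t < j, then i < j, and σ has 1 in cell j because x and x′ agree there. A backward σ′ has 0 there, and the claim covers every other σ′. □

### C.2 Proof of Proposition 2

We use two *steering* arms and d *memory* arms. Write a positive vector as
$$z=\lambda\,(\xi_1,\xi_2,\eta e^{-y_1},\dots,\eta e^{-y_d}),\qquad\lambda>0,\quad\|\xi\|_2=1,$$
where η is fixed below. We call ξ the direction and $y_i$ the relative depth of memory arm i. Active sets are invariant under scaling, so we always compute values with λ = 1.

**Step 1: Steering directions.** Fix β ∈ (γ,α) and δ > 0 with 1+δ < min{γ, 3/2}. For a positive unit vector ξ, put
$$c(\xi)=\beta\mathbf 1-(\beta-1)\xi\in(1,\beta)^2.$$
For ξ′ ≠ ξ,
$$\langle\xi,c(\xi')\rangle-\langle\xi,c(\xi)\rangle=(\beta-1)(1-\langle\xi,\xi'\rangle)>0.\tag{9}$$
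As ξ and ξ′ approach different coordinate vectors, ⟨ξ,c(ξ)⟩ and $\|\xi\|_1$ tend to 1, while ⟨ξ,c(ξ′)⟩ tends to β.

Choose distinct positive unit vectors $\xi^0,\dots,\xi^J$, close to (1,0) when $k_j$ is even and close to (0,1) when $k_j$ is odd. Put $v_0=\|\xi^0\|_1$ and $v_j=\gamma^{-k_j}\langle\xi^j,c(\xi^j)\rangle$ for j ≥ 1. If the vectors are close enough, there is μ ∈ (0,1) such that
$$v_j+\mu<\gamma^{-k_l}\langle\xi^j,c(\xi^l)\rangle\qquad(j\ge0,\ l\ge1,\ l\ne j,\ k_l\le k_j+1),\tag{10}$$
$$v_j+\mu<\gamma^{1-k_j}/(1+\delta)\qquad(j\ge1).\tag{11}$$
Indeed, (10) follows from (9) when $k_l\le k_j$, which forces j ≥ 1. It follows from β > γ when $k_l=k_j+1$. Inequality (11) follows from γ > 1+δ.

Define, in this order,
$$W=\frac1{\alpha-\beta}\max_{j\ge1}\Big|\log\frac{\xi_1^j}{\xi_2^j}-\log\frac{\xi_1^{j-1}}{\xi_2^{j-1}}\Big|,\qquad E=\alpha^2W,\qquad\eta=\frac{\mu e^{-E}}{2d},\qquad Q=\frac{2\gamma^me^E}\eta .$$

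**Step 2: Target depths.** Put $y_i^J=\mathbb 1\{\sigma_J(i)=0\}$. For j = J, …, 1, define $D_j=2(1+\max_iy_i^j)$ and
$$y_i^{j-1}=\begin{cases}y_i^j+QD_j,&\sigma_j(i)=0,\\ \mathbb 1\{\sigma_{j-1}(i)=0\},&\text{otherwise.}\end{cases}$$
Every $y_i^j$ is either zero or at least one. Compatibility of consecutive words gives, for j ≥ 1,
$$\sigma_j(i)=1\ \Rightarrow\ y_i^{j-1}=y_i^j=0,\qquad\sigma_j(i)=0\ \Rightarrow\ y_i^{j-1},y_i^j\ge1.\tag{12}$$
Likewise $y_i^0=0$ whenever $\sigma_0(i)=1$.

Let Λ be a large constant, chosen after all of the above. Let $z^j$ be the vector with λ = 1, direction $\xi^j$ and relative depths $\Lambda y^j$. Put $w^0=z^0/\|z^0\|_1$.

**Step 3: The scores.** For 1 ≤ j ≤ J, let $g^j=\gamma^{-k_j}\rho^j$. The *shape* $\rho^j$ has steering entries $c(\xi^j)$ and memory entries
$$\rho_i^j=1+(y_i^{j-1}-y_i^j)/D_j.$$
A memory entry equals Q+1 if $\sigma_j(i)=0$, and lies in [1/2, 3/2] otherwise.

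For each of the K arms a, add the *anchor* score $(\mathbf 1+\delta e_a)/(1+\delta w_a^0)$, with shape $\mathbf 1+\delta e_a$. Every anchor has value at least $\|z\|_1/(1+\delta)\ge1/(1+\delta)$. The smallest anchor value is at most $\|z\|_1$, with equality exactly when z is proportional to $w^0$. All shapes have steering entries in [1,β].

We will use the following blocking property.

**(B)** Suppose that all relative depths are at least −E. If $y_i\le E$ and $\sigma_l(i)=0$, then the value of $g^l$ exceeds $\|z\|_1$, and so $g^l$ is not active.

Indeed, $V(z)\le\|z\|_1\le\sqrt2+\mu/2<2$, while the value of $g^l$ is at least $\gamma^{-m}Q\eta e^{-E}=2$.

At $z^0$, each score $g^l$ with $k_l=1$ has value above $v_0+\mu\ge\|z^0\|_1$, by (10). If $k_l\ge2$, then $\sigma_0\succ\sigma_l$ and (B) applies. Thus $V(w^0)=1$. The anchors show that Γ\* = 1 and that $w^0$ is the only maximizer.

It remains to steer from the ray of $z^{j-1}$ to the ray of $z^j$, for j = 1, …, J. Each score is a positive multiple of its shape. After a time change, (7) therefore reads
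$$\frac{d\log z_a}{d\tau}=b_a\rho_a,\tag{13}$$
where ρ is a convex combination of the shapes of active scores. Each passage uses two constant controls.

**Step 4: Changing the direction.** Set b = α on the steering arm whose share must grow to reach $\xi^j$, and b = 1 on all other arms. Whichever scores are active, $\log(\xi_1/\xi_2)$ moves toward its target at speed at least α − β. Stop when $\xi=\xi^j$, which takes time at most W.

The rate $d\log\lambda/d\tau$ is an average of the two steering rates, so it lies in [1,α²]. Hence
$$\frac{dy_i}{d\tau}=\frac{d\log\lambda}{d\tau}-\rho_i\in[-Q,\alpha^2].$$
For large Λ, arms with $y_i^{j-1}\ge1$ keep $y_i\ge\Lambda-QW\ge\Lambda/2$.

Arms with $y_i^{j-1}=0$ keep $y_i\le\alpha^2W=E$. As long as all relative depths are at least −E, property (B) gives $\rho_i\le3/2$ for these arms. Then $dy_i/d\tau\ge-1/2$, so $y_i\ge-W/2>-E$. By continuity, no relative depth reaches −E during this step.

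The relative depths $\tilde y$ at the end of the step thus satisfy
$$|\tilde y_i-\Lambda y_i^{j-1}|\le(Q+\alpha^2)W,\qquad|\tilde y_i|\le E\ \text{ if }y_i^{j-1}=0,\qquad\tilde y_i\ge\Lambda/2\ \text{ otherwise}.\tag{14}$$

**Step 5: Changing the depths.** Set $b_a=\beta/c_a(\xi^j)\in(1,\beta)$ on the steering arms. On the memory arms, set
$$b_i=\frac\beta{\rho_i^j}\Big(1+\frac{\tilde y_i-\Lambda y_i^j}{\Lambda D_j}\Big).$$
By (14), $b_i=\beta+O(1/\Lambda)$, so the control lies in $[1,\alpha]^K$ for large Λ.

Consider the solution of (13) with $\rho=\rho^j$, run for time $\Lambda D_j/\beta$. It keeps $\xi=\xi^j$ and moves y along the segment from $\tilde y$ to $\Lambda y^j$. We check that $g^j$ is the only active score on this segment. By uniqueness in Lemma 3, this path is then the solution of (7).

By (12) and (14), all relative depths on the segment are at least −E. Moreover, $y_i\le E$ when $\sigma_j(i)=1$, and $y_i\ge\Lambda/2$ when $\sigma_j(i)=0$. For large Λ, the value of $g^j$ is therefore at most
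$$v_j+\tfrac32d\eta e^E+(Q+1)d\eta e^{-\Lambda/2}\le v_j+\mu.\tag{15}$$
The other scores fall into three classes.

- Anchors have larger values by (11).
- Scores $g^l$ with l ≠ j and $k_l\le k_j+1$ have larger values by (10).
- If $k_l\ge k_j+2$, then $\sigma_j\succ\sigma_l$, so $g^l$ is inactive by (B).

This completes the passage. Only finitely many lower bounds on Λ were required, and none depends on $w^0$, so one choice serves all passages.

Concatenate the 2J controls and parametrize by $s=\|z\|_1$, starting from $w^0$. The path ends on the ray of $z^J$. Since $\|z^J\|_1\ge1$, (15) and (11) give
$$V(z(S)/S)\le v_J+\mu\le\gamma^{1-m}.\qquad\square$$

### C.3 Completing the Proof

Apply Proposition 1 with d = K − 2. For K ≥ 21, we have $m-1=2^{K-18}-2>2^{K-19}$. Choose γ ∈ (1,α) with $\gamma^{m-1}\ge\alpha^{2^{K-19}}$, and take the instance and control of Proposition 2.

During the r-th *episode* $[n_r,Sn_r]$, use the prices $\alpha/b_i(n/n_r)$. Use unit prices at all other times.

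We choose the deterministic times $n_r$ inductively. Consider the run with only the first r − 1 episodes. It has exact inputs from some round on, so Theorem 2 gives $V(w_n)\to1$ almost surely. Since the maximizer is unique, $w_n\to w^0$. For every sufficiently large $n_r$, beyond the end of the previous episode, this run therefore satisfies
$$\mathbb P\big(\|w_{n_r}-w^0\|_1>1/r\big)\le2^{-r}.$$
Fix such an $n_r$ with $f(n_r)\ge(2J+1)r$. An episode involves at most 2J+1 price changes, so there are at most f(n) changes by round n.

The run with all episodes has the same law up to round $n_r$ as the run just considered. By the Borel–Cantelli lemma, $w_{n_r}\to w^0$ almost surely. Lemma 3 now gives
$$V(w_{\lfloor Sn_r\rfloor})\to V(z(S)/S)\le\gamma^{1-m}\le\alpha^{-2^{K-19}}\Gamma^*\quad\text{a.s.}$$
Together with (1), this proves (3).

Finally, keep all prices equal to one and alter detection during the episodes. If exact detection selects the score g, return
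$$\vartheta_{n,i}=\theta_{n,i}+\sqrt{b_i(n/n_r)}\,\big(\sqrt{2g_i}-\theta_{n,i}\big).$$
Do so whenever $\theta_n$ lies in a fixed neighborhood of 0, and use exact detection otherwise. If the neighborhood is small enough, the choice of R ensures that $\vartheta_n$ lies in the closure of the box of g.

This change multiplies the i-th divergence by $b_i\in[1,\alpha]$, so the rule is α-approximate. On all sufficiently late rounds, its sampling probabilities equal those under exact detection with prices $\alpha/b_i$. The proof of Lemma 3 and the inductive choice of the times $n_r$ therefore apply to it as well, and (3) follows. □
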